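# Exact Regularity Thresholds for Second-Order Conditions in Nonsmooth Composite Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much regularity is needed for a second-order Karush–Kuhn–Tucker (KKT) condition, stated for the Lagrangians on the critical cone, to characterize strict local Pareto minima of order two. The problem is finite-dimensional. Its objectives and active inequality constraints are sublinear functions of a map whose derivative has modulus of continuity $\omega$. We fix the first-order data and assume that multipliers exist and that the Mangasarian–Fromovitz condition holds. The second-order condition is then necessary and sufficient for all such maps if and only if $\omega(t)\Delta(c\,\omega(t))=o(t)$ for every $c>0$, where $\Delta$ measures the stability of the KKT system of the linearized problem. For $C^{1,\alpha}$ functions and their finite maxima, this means $\alpha>1/2$, provided that the dimension is at least two and the critical cone is neither $\{0\}$ nor the whole space. With $\ell_q$ norms, every threshold in $[1/2,1[$ occurs. For $C^{1,\alpha}$ data and weak local Pareto minima satisfying a rank condition, the threshold drops to $\sqrt2-1$ once a null set of constraint levels and a null part of the Pareto front are discarded. This exponent is also sharp.

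**Keywords** Nonsmooth multiobjective optimization · No-gap second-order conditions · Strict local Pareto minimum of order two · Hölder continuous derivative

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52 · 90C31

## 1 Introduction

For twice differentiable multiobjective problems, second-order theory has no gap. Under a constraint qualification, a stationary point is a strict local Pareto minimum of order two exactly when, in every nonzero critical direction, some Lagrangian has a positive second derivative.

Many papers lower the smoothness in this statement. Matching necessary and sufficient conditions are known when the derivatives are Lipschitz or stable at the point [2–4], and recent work still uses $C^{1,1}$ data [5]. The no-gap results for composite functions and constraint systems in [6–8] assume a twice differentiable inner map. For $C^1$ or locally Lipschitz data, see [9–11] and Constantin [1]. In [1], the dual conditions require only strict differentiability, but the necessary condition uses an upper derivative and the sufficient one uses a different, lower derivative.

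Exact characterizations under weak smoothness are due to Levitin, Milyutin and Osmolovskii [12], Ioffe [6] and Studniarski [13]. They involve approximate multipliers, or lower limits over feasible or almost feasible points. They do not reduce the question to the Lagrangians on the critical cone.

In this paper, we find exactly when that reduction is valid. We treat locally Lipschitz data that are sublinear functions of a strictly differentiable map. For each first-order model, we give a hypothesis on the modulus of differentiability under which one second-order condition is both necessary and sufficient (Theorems 3.1 and 4.1). Only the necessity of the strict inequality needs a constraint qualification. Whenever the hypothesis fails, we construct a problem with the same model and modulus for which the condition gives the wrong answer (Theorem 5.1).

For differentiable data, apart from trivial models, the classical theory therefore extends to $C^{1,\alpha}$ exactly when $\alpha>1/2$. In this range, the second-order derivatives of the individual functions may be infinite, with opposite signs. One Euclidean norm in a biobjective problem can move the threshold to $2/3$.

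We then show that, for $\sqrt2-1<\alpha\le1/2$, failures among weak local Pareto minima satisfying a rank condition are exceptional. For almost every constraint level, they occupy a null part of the front (Theorem 6.1). For $\alpha=\sqrt2-1$, they can occupy almost all of it (Example 6.1). We are not aware of earlier occurrences of these thresholds in optimality conditions.

Section 2 contains an example and the definitions. Sections 3 and 4 prove necessity and sufficiency, Sect. 5 proves sharpness, and Sect. 6 deals with differentiable data below the exponent $1/2$.

## 2 Preliminaries

### 2.1 About the Gap

The obstruction at the exponent $1/2$ cannot be removed by choosing a better derivative of the Lagrangian. For $a,b\ge0$ and $x\in\mathbb R^2$, put
$$u=x_2-a|x_1|^{3/2},\qquad L=x_1^2-b\,x_2\|x\|^{1/2},\qquad f_1=L+u,\qquad f_2=L-u .$$
The objectives are semialgebraic and of class $C^{1,1/2}$, with gradients $(0,\pm1)$ at the origin. The critical directions form the $x_1$-axis, and $L=(f_1+f_2)/2$ is the only normalized Lagrangian.

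If $ab=0$, then $\max\{f_1,f_2\}\ge|u|/2+x_1^2$ near the origin, which is thus a strict local Pareto minimum of order two. If $ab>1$, then $f_1=f_2\le(1-ab)x_1^2$ on the curve $u=0$, and the origin is not even a weak local Pareto minimum.

The problem $(a,b)=(2,1)$ has the same Lagrangian as $(0,1)$, and the same objective values along critical directions as $(2,0)$. So no test that uses the gradients at the origin and only one of these two pieces of information is exact for all $C^{1,1/2}$ data.

### 2.2 Notations and Definitions

We consider the problem
$$\text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to }x\in D=\{x\in U: g_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$
where $U$ is open in $X=\mathbb R^n$. Norms are Euclidean unless marked otherwise. The point under study is $\bar x=0\in D$. The set of active constraints is $I(\bar x)$, and the inactive constraints are continuous at $\bar x$. We write $F_j$, $j\in J$, for the functions $f_k-f_k(\bar x)$, $k=1,\dots,p$, and $g_i$, $i\in I(\bar x)$. We put $\varphi:=\max_{j\in J}F_j$.

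**Definition 2.1** The point $\bar x$ is a *weak local Pareto minimum* if no $x\in D$ near $\bar x$ satisfies $f_k(x)<f_k(\bar x)$ for all $k$. It is a *strict local Pareto minimum of order two* if there is $c>0$ such that $\max_k(f_k(x)-f_k(\bar x))\ge c\|x-\bar x\|^2$ for all $x\in D$ near $\bar x$.

The second notion is an equivalent form of the definition of Jiménez [14].

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty[$ with $\omega(0)=0$.

**Definition 2.2** A *model* consists of a linear map $A:X\to Y=\mathbb R^N$ and sublinear functions $\theta_j:Y\to\mathbb R$, $j\in J$. We require a vector $e\in Y$ with $\theta_j(y+te)=\theta_j(y)+t$ for all $j$, $y$ and real $t$. Problem (P) has this model if, near $0$,
$$F_j=\theta_j\circ G,\qquad G(x)=Ax+R(x),\qquad R(0)=0 .$$
It is *$\omega$-regular* if there is $\ell>0$ such that, for small $t$,
$$\|R(x)-R(x')\|\le\ell\,\omega(t)\|x-x'\|\qquad\text{whenever }\|x\|,\|x'\|\le t .$$
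It is *of class $C^{1,\omega}$* if $G$ is differentiable near $0$, $G'(0)=A$, and $\|G'(x)-G'(x')\|\le\ell\,\omega(\|x-x'\|)$ there. For $\omega(t)=t^\alpha$, $0<\alpha\le1$, we write $C^{1,\alpha}$.

All problems below are $\omega$-regular for some modulus. Class $C^{1,\omega}$ implies $\omega$-regularity, which requires no differentiability away from $0$. The vector $e$ can always be obtained by appending a zero coordinate to $G$ and adding that coordinate to each $\theta_j$.

Differentiable data correspond to $G=F$, $\theta_j(y)=y_j$ and $e=(1,\dots,1)$. Finite maxima, Euclidean norms and largest eigenvalues of $C^{1,\omega}$ maps also have local representations of this form; see [7].

Let $\theta:=\max_j\theta_j$ and $Q:=\partial\theta(0)$. Then $\theta$ is the support function of the compact convex set $Q$, and $\partial\theta(y)=\{z\in Q:\langle z,y\rangle=\theta(y)\}$. Also, $\langle z,e\rangle=1$ on $Q$. Fix $M\ge1$ with $\|z\|\le M$ on $Q$. The *critical cone* and the *multiplier set* are
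$$C:=\{v\in X:\theta(Av)\le0\},\qquad\Lambda:=\{z\in Q:A^*z=0\}.$$
Clarke's derivative of $F_j$ at $0$ is $\theta_j\circ A$, so $C$ is the cone of critical directions used in [1].

Suppose that $\Lambda\ne\emptyset$, and put $\sigma(r):=\max_{z\in\Lambda}\langle z,r\rangle$. For $x\in X$, $r\in Y$, $z\in Q$ and $v\in C$,
$$\theta(Ax+r)\ge\sigma(r),\qquad\langle z,Av\rangle\le0=\theta(Av),\qquad\langle z,r\rangle\le\sigma(r)+\|r\|\operatorname{dist}(z,\Lambda).\tag{2.1}$$
The Lagrangians are the functions $\langle z,G\rangle$, $z\in\Lambda$. Their maximum is $\Psi:=\sigma\circ R\le\varphi$. We compare the extended real numbers
$$\Phi:=\liminf_{x\to0,\ x\ne0}\frac{\varphi(x)}{\|x\|^2},\qquad\Sigma:=\liminf_{d\to0,\ d\in C\setminus\{0\}}\frac{\Psi(d)}{\|d\|^2},$$
with $\Sigma=+\infty$ if $C=\{0\}$. Our second-order condition is $\Sigma>0$. By compactness, it says that
$$\liminf_{t\to0^+,\ v'\to v,\ v'\in C}\ \max_{z\in\Lambda}\frac{2\langle z,G(tv')\rangle}{t^2}>0\qquad\text{for every }v\in C\setminus\{0\}.$$
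For twice differentiable $G$, this is the classical condition.

We use two constraint qualifications. Both hold if $I(\bar x)=\emptyset$.

(EB): There is $c>0$ with $\operatorname{dist}(x,D)\le c\max\{0,\ g_i(x):i\in I(\bar x)\}$ near $0$.

(MF): There is $w\in X$ with $\theta_i(Aw)<0$ for all $i\in I(\bar x)$.

The Mangasarian–Fromovitz condition (MF) implies (EB). Indeed, sublinearity and $\omega$-regularity give $g_i(x+tw)\le g_i(x)-c't$ for some $c'>0$, all active $i$, small $x$ and small $t>0$.

**Lemma 2.1**

(a) If $\bar x$ is a weak local Pareto minimum, then $\varphi\ge0$ near $0$ and $\Lambda\ne\emptyset$.

(b) If $\Phi>0$, then $\bar x$ is a strict local Pareto minimum of order two. Under (EB), the converse holds.

*Proof* (a) A point near $0$ with $\varphi<0$ is feasible and improves every objective. If $0\notin A^*Q$, separation gives $v$ with $\theta(Av)<0$, and then $\varphi(tv)<0$ for small $t>0$.

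(b) At a feasible point with $\varphi>0$, the maximum defining $\varphi$ is attained by an objective. This proves the first assertion. If $\Phi\le0$, take nonzero $x_l\to0$ with $\varphi(x_l)\le o(\|x_l\|^2)$. By (EB), there are $x_l'\in D$ with $\|x_l'-x_l\|=o(\|x_l\|^2)$. Since $\varphi$ is locally Lipschitz, $\varphi(x_l')\le o(\|x_l'\|^2)$. So $\bar x$ is not strict of order two. □

The next quantity depends only on the model.

**Definition 2.3** Let $\Lambda\neq\emptyset$ and $\tau\ge0$. Denote by $S(\tau)$ the set of pairs $(v,z)$ such that
$$\|v\|=1,\qquad\|A^*z\|\le\tau,\qquad z\in\partial\theta(Av+r)\ \text{ for some } r \text{ with }\|r\|\le\tau .$$
Put
$$\Delta(\tau):=\max\{\operatorname{dist}(v,C)+\operatorname{dist}(z,\Lambda):(v,z)\in S(\tau)\},$$
with $\Delta(\tau)=0$ if $S(\tau)$ is empty.

Thus, $S(\tau)$ consists of approximate KKT pairs for minimizing $\theta\circ A$. These compact sets decrease to $S(0)=\{v\in C:\|v\|=1\}\times\Lambda$, so $\Delta(\tau)\to0$ as $\tau\to0^+$. Our regularity hypothesis is
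$$\omega(t)\,\Delta(c\,\omega(t))=o(t)\quad\text{as }t\to0^+,\quad\text{for every }c>0.\tag{H}$$
For $\omega(t)=t^\alpha$, it means $\Delta(\tau)=o(\tau^{(1-\alpha)/\alpha})$. In particular, it always holds for $\alpha=1$.

## 3 Dual Necessary Conditions

In this section, we pass from growth of the problem to growth of the Lagrangians. The following lemma uses penalization by a norm, in the spirit of [6,12].

**Lemma 3.1** Let $\Lambda\ne\emptyset$, $\tau>0$, $\|v\|=1$, $\|r\|\le\tau$, and $\eta:=\theta(Av+r)-\sigma(r)$.

(a) We have $\tau\operatorname{dist}(v,C)\le\eta+2\tau\Delta(2\tau)$.

(b) If $v\in C$ and $\eta\le\tau$, there is $w$ with $\|w\|\le\Delta(2\tau)/2$ and
$$\theta(A(v+w)+r)+2\tau\|w\|\le\sigma(r)+\tau\Delta(2\tau).\tag{3.1}$$

*Proof* Since $\operatorname{dist}(v,C)\le1$, part (a) is clear if $\eta>\tau$. So let $\eta\le\tau$.

By (2.1), the left side of (3.1) is at least $\sigma(r)+2\tau\|w\|$. Hence, it has a minimizer $w$. Comparison with $w=0$ gives $2\tau\|w\|\le\eta$, and so $\|w\|\le1/2$. By convex optimality, there is $z\in\partial\theta(A(v+w)+r)$ with
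$$\|A^*z\|\le2\tau,\qquad\langle A^*z,w\rangle=-2\tau\|w\| .$$
We have $1/2\le\|v+w\|\le3/2$, and $\partial\theta$ is constant along open rays. Therefore,
$$\big((v+w)/\|v+w\|,\ z\big)\in S(2\tau).$$
It follows that $\operatorname{dist}(v,C)\le\|w\|+\frac32\Delta(2\tau)$, which proves (a).

The minimum value equals $\langle z,Av\rangle+\langle z,r\rangle$. If $v\in C$, then (2.1) bounds it by $\sigma(r)+\tau\Delta(2\tau)$. This is (3.1). Together with the first inequality of (2.1), it gives the bound on $\|w\|$. □

**Theorem 3.1** *Suppose that (P) is $\omega$-regular, $\Lambda\ne\emptyset$, and (H) holds. Then $\Phi\le\Sigma$. Consequently, $\Sigma\ge0$ if $\bar x$ is a weak local Pareto minimum, and $\Sigma>0$ if $\bar x$ is a strict local Pareto minimum of order two and (EB) holds.*

*Proof* For small $t>0$, put $\tau:=4M\ell\,\omega(t)$. Concavity gives $\omega(2t)\le2\omega(t)$. Hence,
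$$R\text{ is }\tfrac{\tau}{2M}\text{-Lipschitz on the ball of radius }2t,\qquad\tau\Delta(2\tau)=o(t).\tag{3.2}$$
Let $d=tv\in C$ with $\|v\|=1$, and put $r:=R(d)/t$. Then $\|r\|\le\tau/(2M)$ and
$$\theta(Av+r)-\sigma(r)\le\theta(r)-\sigma(r)\le2M\|r\|\le\tau .$$
Take $w$ from Lemma 3.1(b), and put $x:=t(v+w)$. Then $\|x\|/t\to1$ as $t\to0^+$, uniformly in $v$. Since $\theta$ is $M$-Lipschitz, (3.1) and (3.2) give
$$\varphi(x)\le t\,\theta(A(v+w)+r)+\tfrac12t\tau\|w\|\le t\sigma(r)+t\tau\Delta(2\tau)=\Psi(d)+o(t^2).$$
Thus, $\Phi\le\Sigma$. The other assertions follow from Lemma 2.1. □

**Remark 3.1** Let the data be strictly differentiable, $\Sigma>0$ and $v\in C\setminus\{0\}$. Then some vertex $z$ of $\Lambda$ satisfies $\limsup_{t\to0^+}t^{-2}\langle z,F(tv)\rangle>0$. If none of the Páles–Zeidan derivatives involved is $+\infty$, this gives inequality (4.3) of [1]. The hypotheses of the two results are different. Theorem 4.1 of [1] needs no modulus, but assumes this upper bound and the second-order Zangwill qualification. Our conclusion concerns a lower limit, which allows it to be sufficient as well.

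## 4 Sufficient Conditions

In this section, we prove the opposite inequality, without a constraint qualification.

**Theorem 4.1** *Suppose that (P) is $\omega$-regular, $\Lambda\ne\emptyset$, and (H) holds. Then $\Phi=\Sigma$. In particular, if $\Sigma>0$, then $\bar x$ is a strict local Pareto minimum of order two.*

*Proof* It remains to prove $\Sigma\le\Phi$ when $\Phi<\infty$. Let $x=tv$, $\|v\|=1$, run through a sequence with $t\to0^+$ and $\varphi(x)/t^2\to\Phi$. Put $r:=R(x)/t$, and take $\tau$ as in (3.2).

Since $\theta(Av)\le\varphi(x)/t+M\|r\|$, every cluster point of the vectors $v$ lies in $C$. So the projection $d$ of $x$ onto $C$ satisfies $\|d\|/t\to1$.

In Lemma 3.1, we now have $t\eta=\varphi(x)-\Psi(x)$. The function $\sigma$ is $M$-Lipschitz. Hence, (3.2) and Lemma 3.1(a) give
$$\Psi(d)\le\Psi(x)+t\tau\operatorname{dist}(v,C)\le\varphi(x)+2t\tau\Delta(2\tau)=\varphi(x)+o(t^2).$$
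Dividing by $\|d\|^2$ yields $\Sigma\le\Phi$. □

**Remark 4.1** Theorem 5.1 of [1] requires no modulus. It assumes that, for all $j\in J$,
$$\limsup_{t\to0^+,\ v'\to v}2t^{-2}\big[F_j(tv')-t\langle\nabla F_j(0),v\rangle\big]<\infty$$
in every nonzero critical tangent direction $v$. If $\nabla F_j(0)\ne0$, this upper limit is $+\infty$: take $v'=v+\varepsilon(t)\nabla F_j(0)$, with $\varepsilon(t)\to0^+$ slowly enough. So, if such a direction exists, the assumption forces all gradients to vanish. In that case, $C=X$, $\Lambda=Q$ and $\Delta=0$, and (H) holds for every modulus.

**Remark 4.2** Suppose that each $F_j$ is a finite minimum of sublinear functions of $G$. Choosing one of them for each $j$ gives finitely many problems, and $\Phi$ is the smallest of their growth constants. This constant is $-\infty$ for a problem without multipliers, and Theorem 4.1 applies to each of the others that satisfies (H). In this way, one can treat all data built from $C^{1,\omega}$ functions by finitely many sums, differences, maxima, minima and absolute values.

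## 5 Sharpness of the Regularity Hypothesis

In this section, we show that (H) cannot be weakened for any model, and we compute it in the main cases.

**Theorem 5.1** *Let a model with $\Lambda\ne\emptyset$ and a modulus $\omega$ be given, and suppose that (H) fails. Then there is a problem of class $C^{1,\omega}$ with this model for which one of the following holds:*

*(i) $\Sigma>0$, but $\bar x$ is not a weak local Pareto minimum;*

*(ii) $\Sigma<0$, but $\bar x$ is a strict local Pareto minimum of order two.*

*Proof* There are constants $c,c_0>0$, numbers $t_l\to0^+$ and $\tau_l=c_0\omega(t_l)$, and pairs $(v_l,z_l)\in S(\tau_l)$ such that
$$\tau_l\max\{\rho_l,\delta_l\}\ge c\,t_l,\qquad\text{where }\rho_l:=\operatorname{dist}(v_l,C),\quad\delta_l:=\operatorname{dist}(z_l,\Lambda).\tag{5.1}$$
Pass to a subsequence with $t_{l+1}\le t_l/4$ on which either $\rho_l\ge\delta_l$ always or $\delta_l\ge\rho_l$ always.

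Choose $r_l$ with $\|r_l\|\le\tau_l$ and $z_l\in\partial\theta(Av_l+r_l)$. Let $d_l$ be the projection of $v_l$ onto $C$. Then $\|d_l\|\le1$, and $\|d_l\|\to1$ because $\rho_l\le\Delta(\tau_l)\to0$. Put $\eta_l:=\theta(Av_l+r_l)-\sigma(r_l)$. By (2.1),
$$\eta_l-\langle z_l,Ad_l\rangle=\langle A^*z_l,v_l-d_l\rangle+\langle z_l,r_l\rangle-\sigma(r_l)\le\tau_l(\rho_l+\delta_l).\tag{5.2}$$
Both $\eta_l$ and $-\langle z_l,Ad_l\rangle$ are nonnegative, so (5.2) bounds each of them.

Let $\chi:X\to[0,1]$ be smooth, supported in $\{1/2<\|x\|<2\}$, and equal to $1$ on $\{3/4\le\|x\|\le5/4\}$. The functions $\chi_l(x):=\chi(x/t_l)$ have disjoint supports. In both cases, we will take
$$R(x)=\tfrac c2\|x\|^2e+\sum_lR_l(x),\qquad R_l(x)=t_l\tau_lH_l(x/t_l),$$
where the maps $H_l$ vanish outside the support of $\chi$ and are bounded in $C^2$.

Such an $R$ is of class $C^{1,\omega}$ near $0$, with $R(0)=0$ and $R'(0)=0$. Indeed, $R(x)=o(\|x\|)$, and concavity and monotonicity of $\omega$ give
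$$\|R_l'(x)-R_l'(x')\|\le c_1\omega(t_l)\min\{1,\|x-x'\|/t_l\}\le c_1\omega(\|x-x'\|),$$
with $c_1$ independent of $l$. At most two indices contribute for a given pair $x,x'$. The quadratic term is admissible because $\omega(t)\ge t\omega(1)$ for $t\le1$.

*Case 1: $\rho_l\ge\delta_l$.* The unit vector $u_l:=(v_l-d_l)/\rho_l$ satisfies $\langle u_l,v_l\rangle=\rho_l$ and $\langle u_l,d\rangle\le0$ for $d\in C$. Take
$$R_l(x):=\chi_l(x)\big[t_l(r_l-\sigma(r_l)e)-3\tau_l\langle u_l,x\rangle e\big].$$
This has the required form because $\|r_l\|\le\tau_l$. Since $\sigma(y+te)=\sigma(y)+t$, we get $\Psi(d)\ge\frac c2\|d\|^2$ for $d\in C$. On the other hand, (5.1) and (5.2) give
$$\varphi(t_lv_l)=\tfrac c2t_l^2+t_l\eta_l-3t_l\tau_l\rho_l\le\tfrac c2t_l^2-t_l\tau_l\rho_l<0 .$$
By Lemma 2.1(a), assertion (i) holds.

*Case 2: $\delta_l\ge\rho_l$.* Let $\bar z_l$ be the projection of $z_l$ onto $\Lambda$. Put $y_l':=(z_l-\bar z_l)/\delta_l$ and $y_l:=y_l'-\sigma(y_l')e$. The vectors $y_l$ are bounded, and
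$$\sigma(y_l)=\langle\bar z_l,y_l\rangle=0,\qquad\langle z_l,y_l\rangle=\delta_l .$$
Take
$$R_l(x):=\chi_l(x)\big[4t_l\tau_ly_l-\langle z_l,Ax\rangle e\big]-4\chi_l(x)^2t_l\tau_l\delta_l\,e .$$
This has the required form because $\|A^*z_l\|\le\tau_l$.

For $x$ in the support of $\chi_l$, put $z:=\chi_l(x)z_l+(1-\chi_l(x))\bar z_l\in Q$. Then $\langle z,Ax\rangle=\chi_l(x)\langle z_l,Ax\rangle$ and $\langle z,y_l\rangle=\chi_l(x)\delta_l$. Hence, $\langle z,Ax+R_l(x)\rangle=0$, and
$$\varphi(x)\ge\langle z,G(x)\rangle=\tfrac c2\|x\|^2 .$$
Outside these supports, any $z\in\Lambda$ gives the same inequality. So $\Phi>0$.

For large $l$, we have $\chi_l(t_ld_l)=1$. By (5.1) and (5.2),
$$\Psi(t_ld_l)\le\tfrac c2t_l^2+2t_l\tau_l\delta_l-4t_l\tau_l\delta_l\le-\tfrac{3c}2t_l^2 .$$
Thus, $\Sigma<0$, and assertion (ii) holds. □

Theorems 3.1, 4.1 and 5.1 together give our main equivalence.

**Corollary 5.1** *Fix a modulus $\omega$ and a model with $\Lambda\ne\emptyset$ that satisfies (MF). The condition $\Sigma>0$ characterizes strict local Pareto minimality of order two for all problems of class $C^{1,\omega}$ with this model if and only if (H) holds.*

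**Corollary 5.2** *Consider a model with $\Lambda\ne\emptyset$.*

*(a) If all $\theta_j$ are polyhedral, or if $0$ lies in the relative interior of $A^*Q$, then (H) holds whenever $\omega(t)=o(\sqrt t)$.*

*(b) If $n\ge2$ and $\{0\}\ne C\ne X$, then (H) implies $\omega(t)=o(\sqrt t)$.*

*(c) If $n\ge2$, $\{0\}\ne C\ne X$ and all $\theta_j$ are semialgebraic, there is a rational $\alpha_0\in[1/2,1[$ such that (H) holds for $\omega(t)=t^\alpha$ exactly when $\alpha>\alpha_0$.*

*Proof* (a) For $(v,z)\in S(\tau)$ and the corresponding $r$,
$$\theta(Av)\le\langle z,Av+r\rangle+M\tau\le(1+2M)\tau.\tag{5.3}$$
So $\Delta(\tau)=O(\tau)$, which suffices, as soon as there is $c_1$ with
$$\operatorname{dist}(v,C)\le c_1\theta(Av)\quad(v\in X),\qquad\operatorname{dist}(z,\Lambda)\le c_1\|A^*z\|\quad(z\in Q).\tag{5.4}$$
In the polyhedral case, (5.4) is Hoffman's bound [15]: the distance to the solution set of a consistent finite linear system is at most a constant times the residual.

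In the other case, $A^*Q$ contains a ball of some radius $\varepsilon>0$ about $0$ in its linear span. Its support function is $\theta\circ A$, and $C$ is the orthogonal complement of that span. This gives the first bound. If $z\in Q$ and $\xi:=A^*z\ne0$, choose $z'\in Q$ with $A^*z'=-\varepsilon\xi/\|\xi\|$. Then $(\varepsilon z+\|\xi\|z')/(\varepsilon+\|\xi\|)$ belongs to $\Lambda$ and lies within $2M\|\xi\|/\varepsilon$ of $z$.

(b) The unit sphere is connected and meets both $C$ and its complement. So, for small $\tau$, there is a unit vector $v$ with $\operatorname{dist}(v,C)=\tau/\|A\|$. Let $d$ be its projection onto $C$, and take $r:=A(d-v)$ and $z\in\Lambda$. Then $(v,z)\in S(\tau)$. Hence, $\Delta(\tau)\ge\tau/\|A\|$, and (H) gives $\omega(t)^2=o(t)$.

(c) The function $\Delta$ is semialgebraic by the Tarski–Seidenberg theorem. It tends to $0$ and satisfies the lower bound just proved. Its Puiseux expansion therefore begins with $c\tau^\gamma$, where $c>0$ and $\gamma\in\,]0,1]$ is rational. Take $\alpha_0:=1/(1+\gamma)$. □

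**Example 5.1** In Sect. 2.1, replace the exponents $3/2$ and $1/2$ by $7/4$ and $3/4$, and let $a>0$. The data are $C^{1,3/4}$, and $\Sigma=1$. By Corollary 5.2(a) and Theorem 4.1, the origin is a strict local Pareto minimum of order two for every $b$. In each nonzero critical direction, the second-order directional derivatives of $f_1$ and $f_2$ are $-\infty$ and $+\infty$. So the dual theorems of [1] and the results of [2–4] do not apply.

**Example 5.2** Let $1\le q<\infty$. Consider the unconstrained biobjective model on $\mathbb R^2$ given by
$$\theta_1(y)=\|(y_1,y_2)\|_q-y_1+y_3,\qquad\theta_2(y)=y_4,\qquad Av=(v_1,v_2,0,0),\qquad e=(0,0,1,1).$$
Here, $C$ is the nonnegative $v_1$-axis. On the unit circle, $\theta(Av)=\|v\|_q-v_1$ is comparable to $\operatorname{dist}(v,C)^q$. Also, $\Lambda=\{(0,0,\lambda,1-\lambda):0\le\lambda\le1\}$, and $\operatorname{dist}(z,\Lambda)=\|A^*z\|$ on $Q$. By (5.3), $\Delta(\tau)=O(\tau^{1/q})$.

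A unit vector $v$ with $\theta(Av)=\tau$, together with $r=(0,0,0,\tau)$ and $z=(0,0,0,1)$, gives the matching lower bound. Hence, (H) holds for $\omega(t)=t^\alpha$ exactly when $\alpha>q/(q+1)$. The threshold is $2/3$ for the Euclidean norm, and every number in $[1/2,1[$ occurs.

## 6 Conditions Below the Exponent One Half

In this section, the objectives and constraints are themselves locally of class $C^{1,\alpha}$, $0<\alpha\le1$. Thus, $G=F$, $N=|J|$ and $\theta(y)=\max_jy_j$. We put $s:=1+\alpha$ and consider points satisfying the rank condition
$$\Lambda\ne\emptyset,\qquad\operatorname{rank}F'(\bar x)=N-1.\tag{R}$$
For $p=1$, it holds at every local minimum with linearly independent active constraint gradients.

Under (R), there is a single multiplier $\bar z$, and $\Psi$ is the Lagrangian $L:=\langle\bar z,F\rangle$. The range of $A$ is $\bar z^\perp$. So there is a linear map $P:Y\to X$ with $APy=y-\langle\bar z,y\rangle e$. The map $T(x):=x+PR(x)$ is a local $C^1$ diffeomorphism, and $F=A\circ T+Le$. Hence,
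$$\varphi(x)=\theta(AT(x))+L(x),\qquad T^{-1}(d)=d+O(\|d\|^s).\tag{6.1}$$
Finitely many steps of the classical Lyusternik iteration now repair the condition for every $\alpha$.

**Proposition 6.1** *Suppose that (R) holds. Define $x_0(d):=d$ and $x_{i+1}(d):=d-PR(x_i(d))$. If $q\ge0$ is an integer with $(q+2)\alpha>1$, then*
$$\Phi=\liminf_{d\to0,\ d\in C\setminus\{0\}}\frac{L(x_q(d))}{\|d\|^2}.$$

*Proof* On balls of radius $O(t)$ about $0$, both $R$ and $L$ have Lipschitz constant $O(t^\alpha)$. By induction, $x_q(d)=T^{-1}(d)+O(\|d\|^{1+(q+1)\alpha})$. So $L(x_q(d))=L(T^{-1}(d))+o(\|d\|^2)$.

For $d\in C$, (6.1) gives $L(T^{-1}(d))=\varphi(T^{-1}(d))$. This proves "$\le$".

For the converse, let $x\to0$ with $\varphi(x)\le O(\|x\|^2)$, and let $d$ be the projection of $T(x)$ onto $C$. By (5.4) and (6.1), $\|T(x)-d\|\le c_1\theta(AT(x))=o(\|x\|)$. Hence, $\|d\|/\|x\|\to1$, and for small $x$,
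$$L(T^{-1}(d))\le L(x)+O(\|x\|^\alpha)\,\theta(AT(x))\le\varphi(x).\qquad\square$$

At most points of the front, no correction is needed for $\alpha>\sqrt2-1$. The reason is an analogue of Glaeser's inequality [16], which bounds the gradient of a nonnegative function by a power of its value. The Lagrangian need not be nonnegative, but such a bound still holds almost everywhere. We denote $k$-dimensional Hausdorff measure by $\mathcal H^k$.

**Lemma 6.1** Let $F:U\to\mathbb R^N$ be locally $C^{1,\alpha}$, and let $\kappa>1+1/\alpha$. There is $Z\subset\mathbb R^N$ with $\mathcal H^{N-1}(Z)=0$ and the following property. Suppose that $\bar x\in U$ satisfies (R), that $F(\bar x)\notin Z$, and that $\varphi:=\theta(F-F(\bar x))$ is nonnegative near $\bar x$. Then, for some $c>0$,
$$\|\nabla L(x)\|^\kappa\le c\,\varphi(x)\qquad\text{for all }x\text{ near }\bar x.\tag{6.2}$$

*Proof* We count the approximate corners of a value function. The semiconcavity of such functions is classical; see [17].

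*Step 1: approximate multipliers.* Let $\Omega$ be the open set where the gradients $\nabla F_j$ are affinely independent. It contains all points satisfying (R). For $x\in\Omega$, let
$$\xi(x)=\sum_jz_j(x)\nabla F_j(x),\qquad\sum_jz_j(x)=1,$$
be the point of least norm in their affine hull. The maps $\xi$ and $z$ are continuous. The vector $\xi(x)$ is orthogonal to the span $W(x)$ of the differences of the gradients, and $F'(x)\xi(x)=\|\xi(x)\|^2e$.

The derivative $F'(x)$ induces a bijection from $W(x)$ onto $\mathbb R^N/\mathbb Re$. Moreover, $\langle z(x),F'(x)w\rangle=0$ for $w\in W(x)$. Hence, for each $h\in\mathbb R^N$, there is $w\in W(x)$ with
$$F'(x)w=h-\langle z(x),h\rangle e,\qquad\|w\|=O(\|h\|),\tag{6.3}$$
uniformly on compact subsets of $\Omega$.

*Step 2: the value function.* Fix a closed ball $B$ with rational center and radius whose concentric double $B'$ lies in $\Omega$. Put
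$$V(y):=\min_{x\in B'}\theta(F(x)-y),\qquad\varepsilon(x,y):=\theta(F(x)-y)-V(y).$$
The function $V$ is Lipschitz, $V(y+te)=V(y)-t$, and $\varepsilon(x,y)\ge0$ for $x\in B'$. There is $c_1$ such that
$$V(y+h)\le V(y)+\varepsilon(x,y)-\langle z(x),h\rangle+c_1\|h\|^s\qquad(x\in B,\ \ y,h\in\mathbb R^N).\tag{6.4}$$
For small $h$, use the point $x+w$ from (6.3) in the minimum defining $V(y+h)$, and apply Taylor's formula. For the other $h$, enlarge $c_1$, using that $V$ is Lipschitz and $z$ is bounded on $B$.

*Step 3: counting corners.* For $0<\mu<1$ and $j\in\{1,\dots,N\}$, let $E_j(\mu)$ be the closed set of those $y$ for which there are $x,x'\in B$ with
$$\varepsilon(x,y)\le\mu^\kappa,\qquad\varepsilon(x',y)\le\mu^\kappa,\qquad z_j(x)-z_j(x')\ge\mu .$$
Consider a unit segment parallel to the $j$th axis. Let $y_1,\dots,y_{q+1}$, $q\ge1$, be points of $E_j(\mu)$ on it, in increasing order, with gaps $h_l\ge4\mu^{\kappa-1}$. Let $x_l,x_l'$ be the corresponding points of $B$. Put $a_l:=z_j(x_l)$ and $a_l':=z_j(x_l')$.

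Applying (6.4) forward from $y_l$ and backward from $y_{l+1}$ gives
$$V(y_{l+1})\le V(y_l)+\mu^\kappa-a_lh_l+c_1h_l^s,$$
$$V(y_l)\le V(y_{l+1})+\mu^\kappa+a_{l+1}'h_l+c_1h_l^s .$$
Add these inequalities, divide by $h_l$, and use $a_{l+1}'\le a_{l+1}-\mu$. We obtain
$$\mu/2\le a_{l+1}-a_l+2c_1h_l^\alpha .$$
The numbers $a_l$ are uniformly bounded, and $\sum_lh_l^\alpha\le q^{1-\alpha}$ because $\sum_lh_l\le1$. Summation gives $q\mu\le c_2q^{1-\alpha}$. Thus, $q=O(\mu^{-1/\alpha})$.

Taking a maximal family of such points, we see that $E_j(\mu)$ meets the segment in a set of length $O(\mu^{\kappa-1-1/\alpha})$. By Fubini's theorem, the same bound holds for its measure in each unit cube. The exponent is positive. By the Borel–Cantelli lemma, the set
$$E:=\limsup_{k\to\infty}\ \bigcup_jE_j(2^{-k})$$
is Lebesgue null.

The set $E$ is invariant under translations along $e$, so $\mathcal H^{N-1}(E\cap e^\perp)=0$. The set $Z_B:=E\cap\{V=0\}$ is the image of $E\cap e^\perp$ under the Lipschitz map $y\mapsto y+V(y)e$. Hence, it is $\mathcal H^{N-1}$-null. Let $Z$ be the countable union of the sets $Z_B$.

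*Step 4: the inequality.* Let $\bar x$ be as in the statement. Choose $B$ containing $\bar x$ in its interior, with $\varphi\ge0$ on $B'$. For $y:=F(\bar x)$, we have $V(y)=0$, $\varepsilon(x,y)=\varphi(x)$ and $y\notin E$. Also, $z(\bar x)=\bar z$ and $\xi(\bar x)=0$.

Therefore, for all large $k$ and all $x\in B$, the inequality $\|z(x)-\bar z\|_\infty\ge2^{-k}$ implies $\varphi(x)>2^{-k\kappa}$. Consequently,
$$\|z(x)-\bar z\|_\infty^\kappa\le2^\kappa\varphi(x)\qquad\text{near }\bar x .$$
If $\xi(x)\ne0$, Taylor's formula gives, for $x$ near $\bar x$ and small $\rho>0$,
$$0\le\varphi\big(x-\rho\,\xi(x)/\|\xi(x)\|\big)\le\varphi(x)-\rho\|\xi(x)\|+c_3\rho^s .$$
The choice $\rho^\alpha=\|\xi(x)\|/(2c_3)$ yields $\|\xi(x)\|^{1+1/\alpha}\le c_4\varphi(x)$. Since $\nabla L(x)=\xi(x)+F'(x)^*(\bar z-z(x))$, inequality (6.2) follows. □

For $b\in\mathbb R^m$, let $(P_b)$ be the problem with constraints $g_i\le b_i$. The numbers $\Phi$ and $\Sigma$ at a feasible point are defined by translating that point to the origin.

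**Theorem 6.1** *Suppose that $f$ and $g$ are locally $C^{1,\alpha}$, with $\sqrt2-1<\alpha\le1$. For almost every $b\in\mathbb R^m$, there is a set $Z_b\subset\mathbb R^p$ with $\mathcal H^{p-1}(Z_b)=0$ and the following property. If $\bar x$ is a weak local Pareto minimum of $(P_b)$ that satisfies (R), and $f(\bar x)\notin Z_b$, then*
$$\Sigma=\Phi\ge0 .$$
*If (EB) also holds at such a point, then it is a strict local Pareto minimum of order two if and only if $\Sigma>0$.*

For $m=0$, the problem is not perturbed at all. For $p=1$, the set $Z_b$ is empty.

*Proof* We have $s^2>2$. At $\kappa=1+1/\alpha$, the number $\nu:=s-2(1-1/\kappa)$ equals $s-2/s>0$. So we can fix $\kappa>1+1/\alpha$ with $\nu>0$.

Apply Lemma 6.1 to $(f,(g_i)_{i\in I'})$ for each $I'\subset\{1,\dots,m\}$. By Eilenberg's inequality [18, 2.10.25], an $\mathcal H^{p-1+|I'|}$-null subset of $\mathbb R^p\times\mathbb R^{I'}$ has $\mathcal H^{p-1}$-null slices over almost every point of $\mathbb R^{I'}$. Let $Z_b$ be the union of the finitely many slices over the points $(b_i)_{i\in I'}$.

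Take $\bar x$ as in the statement, and translate it to $0$. By Lemma 2.1(a), inequality (6.2) holds. Let $t:=\|x\|\to0$, and suppose that $\|d-x\|=O(t^s)$. Taylor's formula gives
$$|L(d)-L(x)|=O\big(\varphi(x)^{1/\kappa}t^s+t^{s^2}\big)=o\big(\varphi(x)+t^2\big),\tag{6.5}$$
because $\varphi(x)^{1/\kappa}t^s\le(\varphi(x)+t^2)\,t^\nu$.

For small $d\in C\setminus\{0\}$, take $x:=T^{-1}(d)$. By (6.1), $L(x)=\varphi(x)$ and (6.5) applies. Thus, $L(d)\ge(1-o(1))\varphi(x)-o(t^2)$, and $\Sigma\ge\Phi$.

If $\Phi<\infty$, let $x$ run through a sequence with $\varphi(x)/t^2\to\Phi$. Then $\theta(Ax)=O(t^s)$. By (5.4), the projection $d$ of $x$ onto $C$ satisfies $\|d-x\|=O(t^s)$. Now (6.5) and $L\le\varphi$ give $L(d)\le\varphi(x)+o(t^2)$. So $\Sigma\le\Phi$. The last assertion follows from Lemma 2.1(b). □

**Remark 6.1** The genericity theorems of Spingarn and Rockafellar [19] and of Drusvyatskiy, Ioffe and Lewis [20] assume smooth or semialgebraic data and also perturb the objective. Theorem 6.1 leaves the objectives fixed, and its data may be nowhere twice differentiable. It concerns only weak local Pareto minima. For $\alpha\le1/2$, it does not assert that $\Sigma>0$ implies minimality at other points.

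**Example 6.1** Theorem 6.1 fails for $\alpha=\sqrt2-1$, and hence for every smaller exponent. Let $s=\sqrt2$ and
$$w(u):=\eta\sum_{k\ge1}(k!)^{-s}\sin(k!\,u),$$
where $\eta>0$ is so small that $|w'|\le1/2$. Splitting the differentiated series at $k!\approx1/|u-u'|$ shows that $w'$ is $\alpha$-Hölder. On $\mathbb R^2$, put
$$u:=x_2-|x_1|^s,\qquad f_1:=u+w(u)+\tfrac\eta4x_1^2,\qquad f_2:=-u .$$
These objectives are locally $C^{1,\alpha}$.

Fix $\bar x=(0,\beta)$. If $u\ge\beta$, then $\varphi\ge\frac12(u-\beta)+\frac\eta4x_1^2$. If $u<\beta$, then
$$\varphi\ge\max\{\beta-u,\ \tfrac\eta4x_1^2-\tfrac32(\beta-u)\}.$$
So $\varphi\ge c(|u-\beta|+x_1^2)$ for some $c>0$, and $\bar x$ is a strict local Pareto minimum of order two. Condition (R) holds, and $C$ is the $x_1$-axis. The values $f(\bar x)=(\beta+w(\beta),-\beta)$ form the Pareto front, and this parametrization is bi-Lipschitz.

The multiplier is proportional to $(1,1+w'(\beta))$. With $h:=|x_1|^s$, the Lagrangian satisfies
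$$(2+w'(\beta))\,L(x_1,\beta)=\tfrac\eta4x_1^2+\big[w(\beta-h)-w(\beta)+hw'(\beta)\big].$$
Take $h=2\pi/k!$. By Taylor's formula, the terms of $w$ with index below $k$ contribute $O(h^2((k-1)!)^{2-s})=o(h^s)$ to the bracket. Each term with index $j\ge k$ has period $h$ and contributes $\eta h(j!)^{-\alpha}\cos(j!\beta)$. Those with $j>k$ sum to $o(h^s)$. Since $h^s=x_1^2$, we obtain
$$(2+w'(\beta))\frac{L(x_1,\beta)}{x_1^2}=\eta\Big[\tfrac14+(2\pi)^{-\alpha}\cos(k!\beta)\Big]+o(1).$$
By Weyl's theorem [21], for distinct integers $n_k$, the sequence $(n_k\beta)$ is equidistributed modulo $2\pi$ for almost every $\beta$. Hence, $\liminf_k\cos(k!\beta)=-1$ almost everywhere. As $(2\pi)^{-\alpha}>1/3$, we get $\Sigma<0<\Phi$ at almost every point of the front.

## 7 Conclusions

For finite-dimensional problems built from sublinear outer functions, with multipliers and under (MF), hypothesis (H) is exactly the regularity at which the second-order condition on the critical cone has no gap. For nontrivial differentiable or polyhedral models, the Hölder threshold is $1/2$. For differentiable data and weak local Pareto minima satisfying (R), the threshold for almost every constraint level and almost every point of the front is $\sqrt2-1$. Neither endpoint is admissible. Our positive results do not cover arbitrary locally Lipschitz data, and Sect. 2.1 shows that no test of this kind can. We do not know whether (R) can be removed from Theorem 6.1.
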